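# Worst-Case Memory of Tubes in Robust Koopman MPC for Time Delayed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent tube MPC scheme for time delayed Koopman models avoids state augmentation by bounding each sample of the prediction error separately. It certifies stability with a delay-independent Lyapunov–Krasovskii inequality. This article determines how much augmentation is unavoidable in the worst case over linear error systems, of unrestricted dimension, that satisfy this inequality with a rate $\theta<1$. A tube over windows of $m$ consecutive samples always exists if $\theta^2+\theta^{2m}<1$. If $\theta^2+\theta^{2m}>1$ and the delay $\tau$ is at least $m$, there is a null controllable single-input plant of rate $\theta$ for which no lifting and no gains give such a tube within compact constraints. The threshold for sample-wise tubes is therefore $1/\sqrt2$. We then allow invariant sets of any shape in the space of the last $\tau+1$ errors, described without auxiliary variables. For small $\varepsilon=\ln(1/\theta)$, the number of samples that some constraint must involve is $\Theta(\min\{\tau,\varepsilon^{-1}\ln\varepsilon^{-1}\})$. With $q$ worst-case delays, this number is $\varepsilon^{-q}$ up to logarithmic factors for fixed $q$, and it is exponential in $q$ for fixed $\theta$.

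## 1. Introduction

Koopman models replace a nonlinear plant by a linear predictor in a lifted space, so that model predictive control (MPC) becomes a convex program [1]. The predictor is inexact. Tube MPC [2] accounts for this by keeping the prediction error in a robust positively invariant (RPI) set, and it was combined with Koopman models in [3].

Zhang et al. [4] recently extended this design to plants with a state delay $\tau$. Their error obeys $e^+=Fe+F_de_{-\tau}+w$, with $w\in\mathcal W$. To avoid sets in the augmented space of $\tau+1$ samples, they confine every sample to one set $\mathcal Z$, constructed from the Schur matrix $F+F_d$. The current and delayed errors then range over $\mathcal Z$ independently, so invariance requires

$$F\mathcal Z\oplus F_d\mathcal Z\oplus\mathcal W\subseteq\mathcal Z. \tag{1}$$

A time-varying form of (1) underlies the online sets updates in [4]. The terminal cost comes from a Lyapunov–Krasovskii inequality that does not depend on $\tau$.

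Inclusion (1) is known as robust $\mathcal D$-invariance [5]. Contractive sets of this type correspond to Razumikhin functions, and some stable systems have none [6]. Further conditions are given in [7, 8], and related inclusions appear in the theory of the 1-radius of a matrix family [9]. The conservatism of (1) has motivated cyclic invariance [10], invariant families of sets [11], and set factorizations that lie between (1) and full augmentation [12]. For pure input delays, an exact reduction to the original dimension is available [13]. To our knowledge, these works give no quantitative lower bound on how many samples an invariant set must couple when the state is delayed.

In this article, we ask how much of the saving sought in [4] is possible under its stability certificate, measured by a rate $\theta<1$. All lower bounds are worst-case statements over systems of unrestricted dimension, with a disturbance set that is a neighborhood of the origin. There are three contributions.

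(i) We find the exact threshold $\theta^2+\theta^{2m}=1$ for tubes over windows of $m\le\tau$ samples. Below it, an explicit ellipsoid works, and its radius can be updated online. Above it, there is a plant for which neither time-varying sets, nor feedback, nor a different lifting yields a bounded tube. In particular, the Schur condition and the terminal inequality of [4] together do not imply that (1) has a nonempty bounded solution.

(ii) We allow any number of constraints on the augmented error, of any shape and on any subsets of its samples. For one delay, this freedom reduces the number of samples per constraint by at most an absolute factor. When $\theta$ is close enough to one, some constraint must involve all $\tau+1$ samples.

(iii) For $q$ suitably chosen delays, the number of samples per constraint grows exponentially in $q$. The restriction to one delay, adopted in [4] for simplicity, therefore matters for tube design.

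Section 2 states the problem and introduces the systems used in the lower bounds. Section 3 treats window tubes, and Section 4 treats general invariant sets. Section 5 gives examples, and Section 6 concludes.

**Notation:** We write $\mathbb N_a^b=\{a,\dots,b\}$ and $\|x\|_P^2=x^\top Px$. The Euclidean norm is $\|\cdot\|$, and $\oplus$ is the Minkowski sum. A normalized Hadamard matrix is an orthogonal $M\times M$ matrix with entries $\pm M^{-1/2}$. One exists whenever $M$ is a power of two. For $\theta\in(0,1)$, we put $\varepsilon=\ln(1/\theta)$ and

$$m_\theta=\min\{m\ge1:\theta^2+\theta^{2m}<1\}=\Big\lfloor\frac1{2\varepsilon}\ln\frac1{1-\theta^2}\Big\rfloor+1 .$$

Thus $m_\theta\sim(2\varepsilon)^{-1}\ln\varepsilon^{-1}$ as $\theta\to1$.

## 2. Control problem and preliminaries

This section defines the rate and two measures of memory, and then constructs a family of test systems.

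### 2.1 Control problem formulation

Consider a plant $x^+=f(x,x_{-\tau},u)+w_o$ with a constant delay $\tau\ge1$, a disturbance $w_o\in\mathcal W_o$, and compact constraint sets $\mathcal X$ and $\mathcal U$. The design in [4] uses a lifting $s=\Psi(x)$ with $\Psi(0)=0$ and a model

$$s^+=As+A_ds_{-\tau}+Bu+\bar w. \tag{2}$$

The residual $\bar w$ lies in a set $\bar{\mathcal W}$ whenever $x,x_{-\tau}\in\mathcal X$, $u\in\mathcal U$ and $w_o\in\mathcal W_o$. Let $e$ be the deviation of $s$ from its nominal prediction. Under $u=\hat u+Ke+K_de_{-\tau}$, it obeys

$$e_{k+1}=Fe_k+F_de_{k-\tau}+w_k,\qquad w_k\in\mathcal W, \tag{3}$$

with $F=A+BK$, $F_d=A_d+BK_d$ and $\mathcal W=\bar{\mathcal W}$. The version with $q$ delays is

$$e_k=\sum_{i=0}^qF_ie_{k-\lambda_i}+w_{k-1},\qquad 1=\lambda_0<\dots<\lambda_q=\tau+1. \tag{4}$$

System (3) is the case $q=1$. We write $n$ for the dimension of $e$. The set $\mathcal W$ is compact and contains the origin. In the lower bounds, the disturbance set of the constructed system is any compact neighborhood of the origin.

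**Definition 1 (Rate).** System (4) has rate $\theta\in(0,1)$ if there are $S_0,\dots,S_q\succ0$ such that, with $P=\sum_iS_i$,

$$\Big\|\sum_iF_ix_i\Big\|_P^2\le\theta^2\sum_i\|x_i\|_{S_i}^2\qquad\text{for all }x_0,\dots,x_q. \tag{5}$$

For $q=1$, we write $S=S_1$, so that $S_0=P-S$.

**Remark 1.** With stage weights $\bar Q\succeq0$ and $R\succ0$, the terminal inequality of [4] reads

$$\|Fx+F_dy\|_P^2+\|x\|_{\bar Q}^2+\|Kx+K_dy\|_R^2\le\|x\|_{P-S}^2+\|y\|_S^2 .$$

It is strictly feasible if and only if (3) has some rate $\theta<1$. One direction follows by compactness and the other by scaling $(P,S)$. Taking $x_0=x_1$ in (5) shows that $F+F_d$ is Schur.

Moreover, for $w=0$ the functional $\|e_k\|_P^2+\sum_{i=1}^\tau\|e_{k-i}\|_S^2$ decreases by at least $(1-\theta^2)\|e_k\|_{P-S}^2$ at each step. Hence (3) is exponentially stable for every $\tau$.

The most direct relaxation of (1) bounds $m$ consecutive samples jointly. For windows $X=(x_1,\dots,x_m)$ and $Y=(y_1,\dots,y_m)$, and for $\mathbf w=(w_1,\dots,w_m)$, define $\Phi(X,Y,\mathbf w)=(z_1,\dots,z_m)$ by

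$$z_0=x_m,\qquad z_i=Fz_{i-1}+F_dy_i+w_i .$$

The windows $E_k=(e_{k-m+1},\dots,e_k)$ of (3) satisfy

$$E_{k+m}=\Phi\big(E_k,E_{k+m-1-\tau},(w_k,\dots,w_{k+m-1})\big). \tag{6}$$

**Definition 2 (Window tube).** An $m$-tube of (3) is a bounded set $\mathcal Z\subset(\mathbb R^n)^m$ with $0\in\mathcal Z$ and $\Phi(\mathcal Z,\mathcal Z,\mathcal W^m)\subseteq\mathcal Z$.

For $m=1$, this is inclusion (1). The second measure of memory refers to the augmented state $\xi=(\xi_0,\dots,\xi_\tau)$, where $\xi_i=e_{k-i}$ is the sample at lag $i$.

**Definition 3 (Order of an RPI set).** An RPI set of (4) is a bounded set $\Omega\subset(\mathbb R^n)^{\tau+1}$ that contains the origin and every successor of each of its points. Let $\mathcal I$ be a family of subsets of $\mathbb N_0^\tau$. The set $\Omega$ is $\mathcal I$-local if

$$\Omega=\{\xi:(\xi_i)_{i\in I}\in\Omega_I\text{ for all }I\in\mathcal I\}$$

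for some sets $\Omega_I$. It has order at most $m$ if this holds with $|I|\le m$ for all $I\in\mathcal I$.

The sets $\Omega_I$ need not be convex or closed. The product $\mathcal Z^{\tau+1}$ used in [4] has order one. A polytope has order at most $m$ if each of its inequalities involves at most $m$ samples.

Let $\mu(\theta,\tau)$ be the least $m$ such that every system (3) of rate $\theta$ and delay $\tau$ has an RPI set of order at most $m$. By Remark 1, the set reachable from the origin is bounded, so $\mu(\theta,\tau)\le\tau+1$. Define $\mu_q(\theta)$ in the same way over all systems (4) of rate $\theta$, with all choices of the $q$ delays.

### 2.2 Preliminary on scheduled systems

A *schedule* is a sequence $\sigma=(\sigma_1,\dots,\sigma_L)$ of steps from $\{\lambda_0,\dots,\lambda_q\}$. A step is *short* if it equals $1$ and *long* if it equals $\tau+1$. The partial sums $0,\sigma_1,\sigma_1+\sigma_2,\dots$ are the *visits* of $\sigma$. The last visit is its *duration*.

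Take schedules $\sigma^1,\dots,\sigma^M$ with $L$ steps each and a common duration $T$, an orthogonal $M\times M$ matrix $H$, and a number $\rho\in(0,1)$. Let $g_{j,l}$, with $j\in\mathbb N_1^M$ and $l\in\mathbb N_0^{L-1}$, be the standard basis of $\mathbb R^{ML}$. Put $g_{j,L}=\sum_iH_{ij}g_{i,0}$. The *scheduled system* is (4) with

$$F_i=\rho\sum_{(j,l):\,\sigma^j_l=\lambda_i}g_{j,l}\,g_{j,l-1}^\top . \tag{7}$$

It carries $M$ signals along different routes through the delays. The signals arrive simultaneously, are mixed by $H$, and start again.

**Lemma 1 (Rate of a scheduled system).** System (7) has rate $\theta$ for every $\theta\in(\rho,1)$.

**Proof.** The vectors $g_{j,l}$ with $l\in\mathbb N_1^L$ are orthonormal. Hence $\|\sum_iF_ix_i\|^2=\rho^2\sum_i\|\Pi_ix_i\|^2$, where $\Pi_i$ projects onto the span of those $g_{j,l-1}$ with $\sigma_l^j=\lambda_i$. These projections sum to the identity. With $\alpha=\rho^2/\theta^2<1$, inequality (5) holds for $S_i=\alpha\Pi_i+\frac{1-\alpha}{q+1}I$ and $P=I$. ∎

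## 3. Window tubes for time delayed systems

We first construct $m$-tubes for (3) when $\theta^2+\theta^{2m}<1$. We then show that this threshold cannot be raised.

### 3.1 Tube construction and sets updates

Exponential weights are a standard device in Lyapunov–Krasovskii functionals [14]. We use such a functional truncated after $m$ samples:

$$\|X\|_*^2=\|x_m\|_{P-S}^2+\sum_{i=1}^m\theta^{2(m-i)}\|x_i\|_S^2 .$$

**Theorem 1 (Existence of window tubes).** Let (3) have rate $\theta$.

(i) For all $X$, $Y$ and $\mathbf w$,

$$\|\Phi(X,Y,\mathbf w)\|_*\le\sqrt{\theta^{2m}\|X\|_*^2+\theta^2\|Y\|_*^2}+\sum_{i=1}^m\theta^{m-i}\|w_i\|_P . \tag{8}$$

(ii) If $\theta^2+\theta^{2m}<1$, then $\{X:\|X\|_*\le\gamma\}$ is an $m$-tube for

$$\gamma=\frac{1+\theta+\dots+\theta^{m-1}}{1-\sqrt{\theta^2+\theta^{2m}}}\,\max_{w\in\mathcal W}\|w\|_P .$$

**Proof.** Claim (i): Suppose that $w_i=0$ for $i>j$. For these $i$, (5) gives

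$$\|z_i\|_{P-S}^2+\|z_i\|_S^2\le\theta^2\|z_{i-1}\|_{P-S}^2+\theta^2\|y_i\|_S^2 .$$

Multiply by $\theta^{2(m-i)}$ and sum over $i>j$. The terms weighted by $P-S$ telescope, so

$$\|z_m\|_{P-S}^2+\sum_{i>j}\theta^{2(m-i)}\|z_i\|_S^2\le\theta^{2(m-j)}\|z_j\|_{P-S}^2+\theta^2\|Y\|_*^2 .$$

For $j=0$, this bounds $\|\Phi(X,Y,0)\|_*$ by the square root in (8).

Now let $X=Y=0$, and let only $w_j$ be nonzero. Then $z_i=0$ for $i<j$, and $z_j=w_j$. Adding $\theta^{2(m-j)}\|w_j\|_S^2$ to both sides bounds the norm of the response by $\theta^{m-j}\|w_j\|_P$. Linearity and the triangle inequality give (8).

Claim (ii): For $\|X\|_*,\|Y\|_*\le\gamma$, the right-hand side of (8) is at most $\gamma$. ∎

**Remark 2.** Inequality (8) supports online updates of the kind proposed in [4]. Let $m\le\tau$ and $\|w_k\|_P\le\delta_k$. By (6), the bounds $\|E_k\|_*\le\gamma_k$ propagate under the second-order cone constraint

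$$\gamma_{k+m}\ge\big\|(\theta^m\gamma_k,\ \theta\gamma_{k+m-1-\tau})\big\|+\sum_{i=1}^m\theta^{m-i}\delta_{k+i-1}.$$

A window tube also gives an RPI set of the augmented system, which is the object used in standard tube MPC [2].

**Proposition 1 (Induced RPI set).** If (3) has an $m$-tube with $m\le\tau$, then it has an RPI set in which every constraint involves only $m$ lags that are consecutive modulo $\tau+1$.

**Proof.** Let $\mathcal Z$ be the tube. Let $\Omega$ consist of the states $(e_0,\dots,e_{-\tau})$ from which, under all disturbances, $E_t\in\mathcal Z$ for $m-1-\tau\le t\le m-1$.

For $t\le0$, the condition involves $m$ consecutive lags, and these conditions make $\Omega$ bounded. For $1\le t\le m-1$, it involves only the lags $0,\dots,m-1-t$ and $\tau+1-t,\dots,\tau$.

From the zero state, each $E_t$ with $1\le t\le m-1$ has the form $\Phi(0,0,\mathbf w)$, where the first $m-t$ entries of $\mathbf w$ vanish. Thus $0\in\Omega$. From any state in $\Omega$, (6) gives $E_m\in\mathcal Z$ under all disturbances. Every successor therefore lies in $\Omega$. ∎

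### 3.2 Lower bound for all gains and liftings

In the next theorem, the sets may vary with time. The inputs are unconstrained and may even depend on future disturbances.

**Theorem 2 (Sharpness of the threshold).** Let $1\le m\le\tau$ and $\theta^2+\theta^{2m}>1$. There is a single-input plant

$$x^+=Fx+F_dx_{-\tau}+B_ou+w_o \tag{9}$$

with the following properties.

(i) The pair $(F,F_d)$ has rate $\theta$. For $w_o=0$, every history can be steered to the zero history in finite time with unconstrained inputs.

(ii) Let $\mathcal W_o$ be a neighborhood of the origin, and let $\mathcal Z_k\subset(\mathbb R^n)^m$, $k\ge0$, be nonempty. Suppose that for all $k\ge\tau$, $X\in\mathcal Z_k$, $Y\in\mathcal Z_{k+m-1-\tau}$ and $\mathbf w\in\mathcal W_o^m$, there are $u_1,\dots,u_m\in\mathbb R$ with

$$\Phi\big(X,Y,(w_i+B_ou_i)_{i=1}^m\big)\in\mathcal Z_{k+m}.$$

Then the diameters of the sets $\mathcal Z_k$ are unbounded.

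**Proof.** Choose $\rho<\theta$ with $\rho^2+\rho^{2m}>1$. We build schedules from two kinds of block: a run of $m$ short steps, and a single long step. By the binomial theorem, for every $N$ there is an $a\in\mathbb N_0^N$ such that

$$\binom Na\rho^{2L}\ge\frac{(\rho^2+\rho^{2m})^N}{N+1},\qquad L=am+N-a .$$

Let $M$ be the largest power of two not exceeding $\binom Na$. For large $N$, we have $\rho^L\sqrt M>2$, and hence $\rho^L(M-1)/\sqrt M>1$. Choose $M$ distinct schedules, each made of $a$ short blocks and $N-a$ long blocks. They all have $L$ steps and the same duration $T$.

Let $v$ be the first unit vector of $\mathbb R^M$. The function $\det[v,Hv,\dots,H^{M-1}v]$ is real analytic on each of the two components of the orthogonal group. Each component contains a signed cyclic permutation matrix, at which the function is nonzero. The orthogonal matrices $H$ with $(H,v)$ controllable are therefore dense. Choose one so close to a normalized Hadamard matrix that

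$$\rho^L\sum_{j\ge2}|H_{ij}|>1\qquad\text{for all }i. \tag{10}$$

Define $F$ and $F_d$ by (7), and put $B_o=g_{1,0}$.

Claim (i): The rate follows from Lemma 1. Let $w_o=0$ and $\zeta_k=(g_{j,0}^\top x_k)_{j=1}^M$. For $k\ge0$ and $l<L$, the coordinate $g_{j,l}^\top x$ at time $k+\sigma_1^j+\dots+\sigma_l^j$ equals $\rho^l(\zeta_k)_j$. The last step gives

$$\zeta_{k+T}=\rho^LH\zeta_k+v\,u_{k+T-1}.$$

Each residue class of $k$ modulo $T$ is thus a controllable system with its own inputs. We can make $\zeta_k$ vanish for all large $k$, and then all other coordinates eventually vanish as well.

Claim (ii): Assume that the diameters are bounded. For $\ell\in\mathbb R^n$, define the width

$$\omega(\ell)=\liminf_{k\to\infty}\ \sup_{X,X'\in\mathcal Z_k}\ell^\top(x_m-x_m').$$

It is finite and nonnegative, and $\omega(c\ell)=|c|\,\omega(\ell)$.

Let $l_j(b)$ be the number of steps in the first $b$ blocks of $\sigma^j$. Put $V_b=\operatorname{span}\{g_{j,l_j(b)}:j\in\mathbb N_1^M\}$. For $b\ge1$, $g=g_{j,l_j(b)}$ and $g'=g_{j,l_j(b-1)}$, definition (7) gives two cases.

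- If block $b$ of $\sigma^j$ is long, then $F^\top g=0$ and $F_d^\top g=\rho g'$.
- If it is short, then $F_d^\top g=0$ and $(F^i)^\top g=\rho^ig_{j,l_j(b)-i}$ for $i\le m$. In particular, $(F^m)^\top g=\rho^mg'$.

In both cases, $g^\top F^iF_d=0$ and $g^\top F^iB_o=0$ for $1\le i\le m-1$. Hence, for $\ell\in V_b$ with $b\ge1$ and $\ell^\top B_o=0$,

$$\ell^\top z_m=\ell^\top F^mx_m+\ell^\top F_dy_m+\sum_{i=1}^m\ell^\top F^{m-i}w_i ,$$

whatever the inputs are. Let $\mathcal W_o$ contain the ball of radius $\delta>0$. Since $X$, $Y$ and $\mathbf w$ are chosen independently and the lower limit is superadditive,

$$\omega(\ell)\ge\omega\big((F^m)^\top\ell\big)+\omega\big(F_d^\top\ell\big)+2\delta\|\ell\|. \tag{11}$$

Both new arguments of $\omega$ lie in $V_{b-1}$.

Fix $i\ge2$. The vector $g_{i,0}=\sum_jH_{ij}g_{j,L}$ lies in $V_N$ and is orthogonal to $B_o$. The spaces $V_{N-1},\dots,V_1$ are also orthogonal to $B_o$. We may therefore apply (11) recursively through $N$ levels.

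Each of the $2^N$ resulting terms corresponds to a word of $N$ blocks, read from its end. Its argument is $\rho^LH_{ij}g_{j,0}$ if the word is that of $\sigma^j$, and is zero if the word was not chosen. Thus

$$\omega(g_{i,0})\ge\rho^L\sum_j|H_{ij}|\,\omega(g_{j,0})+2\delta .$$

For the index $i\ge2$ that minimizes $\omega(g_{i,0})$, this contradicts (10). ∎

An $m$-tube $\mathcal Z_s$ of a lifted error system is *admissible* if it certifies the constraints around the zero nominal trajectory. Precisely, let $\mathcal E$ be the set of all entries of windows in $\mathcal Z_s$. We require that $\Psi(x)\in\mathcal E$ implies $x\in\mathcal X$, and that $K\mathcal E\oplus K_d\mathcal E\subseteq\mathcal U$.

**Corollary 1 (No lifting helps).** Consider the plant of Theorem 2 with any compact $\mathcal X$ and $\mathcal U$, and with $\mathcal W_o$ a neighborhood of the origin. No lifting $\Psi$ with $\Psi(0)=0$, model (2), and gains $K,K_d$ yield an admissible $m$-tube.

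**Proof.** Suppose that $\mathcal Z_s$ is one. The set

$$\mathcal Z=\{X:(\Psi(x_1),\dots,\Psi(x_m))\in\mathcal Z_s\}$$

contains the origin and lies in $\mathcal X^m$. For $X,Y\in\mathcal Z$ and $\mathbf w\in\mathcal W_o^m$, run (9) from $z_0=x_m$ with $u_i=K\Psi(z_{i-1})+K_d\Psi(y_i)$.

If $\Psi(z_{i-1})\in\mathcal E$, then $z_{i-1},y_i\in\mathcal X$ and $u_i\in\mathcal U$. Hence

$$\Psi(z_i)\in(A+BK)\Psi(z_{i-1})+(A_d+BK_d)\Psi(y_i)+\bar{\mathcal W}.$$

By induction, $(\Psi(z_1),\dots,\Psi(z_i))$ is the beginning of a window in $\mathcal Z_s$ for every $i\le m$. Thus $(z_1,\dots,z_m)\in\mathcal Z$, and the constant sequence $\mathcal Z_k=\mathcal Z$ contradicts Theorem 2. ∎

The failure is caused by the form of the tube. By Remark 1, the input $u=0$ keeps the same plant, started at rest, inside a sufficiently large $\mathcal X$.

## 4. General invariant sets for time delayed systems

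An RPI set of order $m$ may couple distant samples and may chain overlapping constraints. This section bounds what that freedom can gain. The results concern the error system, with the lifting and the gains fixed.

### 4.1 Growth forced by local constraints

Fix a family $\mathcal I$. A *corridor* is a sequence $I_0,I_1,\dots$ of members of $\mathcal I$. It *follows* a schedule of duration $T$ if, for every $t\in\mathbb N_0^{T-1}$, some visit $v$ satisfies $t-v\in I_t$.

**Lemma 2 (Amplification).** Consider a scheduled system in which $H$ is a normalized Hadamard matrix and every schedule ends with a long step. Suppose that each corridor follows at most $\kappa\ge1$ of the $M$ schedules, counted with multiplicity. If $\rho^L\sqrt M>\kappa$, then there is no $\mathcal I$-local RPI set.

**Proof.** For $c\in\mathbb R^M$, start the undisturbed system from $e_0=\sum_jc_jg_{j,0}$, with all earlier samples zero. Let $\xi^t(c)$ be its augmented state at time $t$. For $0\le t\le T$, (7) gives

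$$e_t=\sum_{(j,l):\ \sigma^j_1+\dots+\sigma^j_l=t}\rho^lc_j\,g_{j,l}.$$

Since all last steps are long, $\xi^T(c)=\xi^0(\rho^LHc)$.

Suppose that $\Omega$ is an $\mathcal I$-local RPI set, and put $C_t=\{c:\xi^t(c)\in\Omega\}$. Invariance gives $C_t\subseteq C_{t+1}$.

For $t<T$ and $I\in\mathcal I$, let $\Gamma_{t,I}$ be the coordinate projection that keeps $c_j$ exactly when $\sigma^j$ has a visit $v$ with $t-v\in I$. The states $\xi^t(c)$ and $\xi^t(\Gamma_{t,I}c)$ agree at the lags in $I$. By locality, $c\in C_t$ whenever $\Gamma_{t,I}c\in C_t$ for all $I\in\mathcal I$. Induction on $t$ shows that $c\in C_T$ whenever

$$\Gamma_{0,I_0}\cdots\Gamma_{T-1,I_{T-1}}\,c\in C_0\qquad\text{for every corridor.}$$

Each such product keeps at most $\kappa$ coordinates.

Now assume that $C_0$ contains the $\ell_1$ ball of radius $r$. Then $C_T$ contains the $\ell_\infty$ ball of radius $r/\kappa$. If $\|c'\|_1\le r\rho^L\sqrt M/\kappa$, then $c=\rho^{-L}H^\top c'$ has $\|c\|_\infty\le r/\kappa$. Hence $c\in C_T$, which means that $c'\in C_0$.

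The radius can thus be multiplied by $\rho^L\sqrt M/\kappa>1$ indefinitely. Some $r>0$ is available at the start, because $\Omega$ contains $(w,0,\dots,0)$ for every $w\in\mathcal W$. This contradicts the boundedness of $\Omega$. ∎

A standard random coding argument produces suitable families of schedules.

**Lemma 3 (Random schedules).** Suppose that a random schedule has $L$ steps, ends with a long step, and is followed by each fixed corridor with probability at most $p$. If $0<p<\theta^{2L}$, then some system of rate $\theta$ has no $\mathcal I$-local RPI set.

**Proof.** Choose $\rho<\theta$ with $\rho^{2L}>p$, and concatenate $r$ independent copies of the schedule. Each copy ends with a long step. Hence, once a copy has started, all earlier visits are at lags greater than $\tau$. A corridor that follows the concatenation must therefore, after a time shift, follow each copy. Conditioning on the earlier copies shows that this has probability at most $p^r$.

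The total duration is at most $T_r=rL(\tau+1)$. Condition on its most likely value $T$. Each corridor then follows the concatenation with probability at most $T_rp^r$.

Take $r$ large, and let $M$ be the largest power of two not exceeding $1/(T_rp^r)$. Draw $M$ independent schedules from the conditional law. A fixed corridor follows at least $\kappa$ of them with probability at most $\binom M\kappa M^{-\kappa}\le1/\kappa!$.

Only $I_0,\dots,I_{T-1}$ matter, so there are at most $2^{(\tau+1)T_r}$ corridors to consider. Put $\kappa=(\tau+1)T_r+2$. Since $\kappa!\ge2^{\kappa-1}$, the union bound gives a draw in which no corridor follows $\kappa$ schedules. Finally, for large $r$,

$$\rho^{2rL}M\ge\frac{(\rho^{2L}/p)^r}{2T_r}>\kappa^2 .$$

Lemmas 1 and 2 complete the proof. ∎

### 4.2 Systems with one delay

A visit $v$ is *isolated* if the steps before and after it are both long. It is then the only visit in $[t-\tau,t]$ for each $t\in[v,v+\tau]$. A corridor that follows the schedule must satisfy

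$$t-v\in I_t\qquad\text{for all }t\in\mathbb N_v^{v+\tau}. \tag{12}$$

The following schedule supplies the logarithm in the lower bound. It makes random runs of short steps at many different time scales as it approaches a random deadline. A corridor with few lags cannot anticipate all the scales at once.

**Lemma 4 (Multiscale schedule).** Let $h$ and $\beta$ be positive integers with $D=h\beta\le\tau$, and let $|I|\le D/8$ for all $I\in\mathcal I$. There is a random schedule with $D+2^{h+1}$ steps, ending with a long step, that each corridor follows with probability at most $\exp(-0.3h)$.

**Proof.** Let $\eta$ be uniform on $\mathbb N_0^{2^h-1}$, with binary digits $\eta_1,\dots,\eta_h$, the most significant first. For $i\in\mathbb N_1^h$, let $\nu_i$ be uniform on $J_i=\mathbb N_{(i-1)\beta}^{i\beta-1}$. All these variables are independent. For $t\in\mathbb N_0^{2^h-1}$, put

$$\nu(t)=\begin{cases}\nu_i,&\text{if }t<\eta\text{ and the first digit in which }t\text{ and }\eta\text{ differ is the }i\text{th},\\ D,&\text{if }t\ge\eta.\end{cases}$$

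This function is nondecreasing and ends at $D$. Put $\nu(-1)=0$. Stage $t$ of the schedule consists of $\nu(t)-\nu(t-1)$ short steps followed by two long steps. There are $D+2^{h+1}$ steps in total.

Stage $t$ has an isolated visit at $(2t+1)(\tau+1)+\nu(t)$. By (12), a corridor can follow the schedule only if

$$\nu(t)\in\Lambda_t:=\{\tau-i:i\in I_{(2t+1)(\tau+1)+\tau}\}\qquad\text{for all }t.$$

The sets $\Lambda_t$ depend only on the corridor, and $|\Lambda_t|\le D/8$.

Let $\phi_i$ be the fraction of $J_i$ that lies in $\Lambda_t$ for every $t$ whose digits begin with $\eta_1,\dots,\eta_{i-1},0$. It depends only on $\eta_1,\dots,\eta_{i-1}$.

If $\eta_i=1$, then $\nu(t)=\nu_i$ for all these $t$. Given $\eta$, the probability of being followed is therefore at most $\prod_{i:\eta_i=1}\phi_i$.

If $\eta_i=0$, then $\eta$ itself is one of these $t$, so $\phi_i\le|J_i\cap\Lambda_\eta|/\beta$. The sets $J_i$ are disjoint, which gives $\sum_{i:\eta_i=0}\phi_i\le h/8$. Consequently,

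$$\prod_{i:\eta_i=1}\phi_i\le7^{h/8}\prod_{i:\eta_i=1}\phi_i\prod_{i:\eta_i=0}7^{-\phi_i}.$$

Average over $\eta_h$, then over $\eta_{h-1}$, and so on. Digit $i$ contributes the factor $(\phi_i+7^{-\phi_i})/2$. This is convex in $\phi_i\in[0,1]$, so it is at most $4/7$. The probability is thus at most $(7^{1/8}\cdot4/7)^h$, and $\ln(7^{1/8}\cdot4/7)<-0.31$. ∎

**Theorem 3 (Optimal order).** There is an absolute constant $c_0>0$ such that, for all $\theta\in(0,1)$ and $\tau\ge1$:

(i) $\mu(\theta,\tau)\ge D\,\theta^{2(D+2)}$ for every $D\in\mathbb N_1^{\tau+1}$. In particular, $\mu(\theta,\tau)=\tau+1$ if $\theta^{2\tau+6}>\tau/(\tau+1)$.

(ii) $c_0\min\{\tau+1,m_\theta\}\le\mu(\theta,\tau)\le\min\{\tau+1,m_\theta\}$.

**Proof.** Claim (i): Let $\nu$ be uniform on $\mathbb N_0^{D-1}$. Take $\nu$ short steps, two long steps, $D-1-\nu$ short steps, and one long step. This schedule has $D+2$ steps and an isolated visit at $\nu+\tau+1$.

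By (12), a corridor that follows it has $\tau-\nu\in I_{2\tau+1}$. If $|I|\le m$ for all $I\in\mathcal I$, this has probability at most $m/D$. Lemma 3 excludes every $m<D\theta^{2(D+2)}$. The second statement is the case $D=\tau+1$.

Claim (ii): The upper bound follows from Theorem 1, Proposition 1 and $\mu\le\tau+1$.

For the lower bound, we may assume $\varepsilon\le1/2$, since otherwise $m_\theta=1$. Put $h=\lfloor\log_2(1/\varepsilon)\rfloor\ge1$. From $1/(1-\theta^2)\le1+1/(2\varepsilon)\le1/\varepsilon<2^{h+1}$, we obtain $m_\theta\le2h/\varepsilon$.

Claim (i) with $D=\min\{\tau+1,\lceil1/(2\varepsilon)\rceil\}$ gives

$$\mu(\theta,\tau)\ge\exp(-4)\min\{\tau+1,\ 1/(2\varepsilon)\}.$$

This proves the lower bound if $h\le80$ or $\tau+1\le1/\varepsilon$.

In the remaining case, $h>80$ and $\tau>2^h-1\ge h$. Put $\beta=\lfloor\min\{1/(8\varepsilon),\tau/h\}\rfloor\ge1$ and $D=h\beta\le\tau$. The number $L=D+2^{h+1}$ of steps in Lemma 4 satisfies

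$$2\varepsilon L\le h/4+4<0.3h .$$

Hence $\theta^{2L}>\exp(-0.3h)$. Lemmas 3 and 4 give

$$\mu(\theta,\tau)>\frac D8\ge\frac1{16}\min\Big\{\frac h{8\varepsilon},\tau\Big\}\ge\frac1{256}\min\{m_\theta,\tau+1\}.\qquad∎$$

The systems produced by Lemma 3 can be very large. Explicit systems of polynomial dimension already show which samples have to be coupled.

**Proposition 2 (Necessary couplings).** Let $d$ be an integer with $1\le d\le\min\{\tau,\frac1{2\varepsilon}\ln\frac1{20\varepsilon}\}$. There is a system (3) of rate $\theta$ and dimension $O(\varepsilon^{-2}\ln\varepsilon^{-1})$ with the following property. If it has an $\mathcal I$-local RPI set, then for every $i\in\mathbb N_0^\tau$ some member of $\mathcal I$ contains both $i$ and $(i+d)\bmod(\tau+1)$.

**Proof.** The hypothesis implies $\varepsilon<1/20$. Let $M$ be the power of two in $(\frac1{12\varepsilon},\frac1{6\varepsilon}]$. Schedule $\sigma^j$ consists of $3(j-1)$ long steps, $d$ short steps, and $3(M-j+1)$ long steps. Thus $L=3M+d$, and the dimension $ML$ is as stated. The function $M\mapsto M\exp(-6\varepsilon M)$ is increasing on the interval above, so

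$$M\theta^{2L}\ge\frac{\exp(-1/2)}{12\varepsilon}\cdot20\varepsilon>1 .$$

Choose $\rho<\theta$ with $M\rho^{2L}>1$, and let $H$ be a normalized Hadamard matrix.

Let $j<j'$ and $v=(3j-2)(\tau+1)$. Then $v+d$ is an isolated visit of $\sigma^j$, while $v$ and $v+\tau+1$ are isolated visits of $\sigma^{j'}$. Apply (12) at $t=v+d+i$. A corridor that follows both schedules has both $i$ and $(i+d)\bmod(\tau+1)$ in $I_t$. If no member of $\mathcal I$ contains this pair, Lemma 2 applies with $\kappa=1$. ∎

**Remark 3.** For $m=m_\theta\le\tau$, the set of Proposition 1 couples only lags at cyclic distance at most $m_\theta-1$. Proposition 2 shows that, as $\theta\to1$, every pair at distance up to $m_\theta-O(1/\varepsilon)$ is needed in the worst case. The band of coupled lags thus has asymptotically optimal width, including the leading constant.

### 4.3 Systems with several delays

The lower bound below is another application of Lemma 3. The upper bound uses contraction over several steps, a familiar idea in Lyapunov theory [15].

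**Theorem 4 (Growth with the number of delays).** Let $q\ge1$ and $\theta\in(0,1)$, and let $N$ be a positive integer with $3N\theta^{2(N-1)}\le1$. Then

$$\frac{\theta^6}{32q}\,(1-\theta^2)^{-q}\le\mu_q(\theta)\le(3N)^q .$$

One can take $N=O(\varepsilon^{-1}\ln\varepsilon^{-1})$ as $\theta\to1$, independently of $q$.

**Proof.** *Lower bound.* Fix integers $D,r\ge1$, and put $\Delta=D(r+1)^{q-1}$. Choose

$$\lambda_1=2\Delta+1,\qquad\lambda_i=\lambda_1+D(r+1)^{i-2}\quad(2\le i\le q).$$

Let $\nu$ be uniform on $\mathbb N_0^{D-1}$. Independently, let $(a_1,\dots,a_q)$ be uniform among the $\binom{r+q-1}r$ vectors of nonnegative integers with sum $r$. The schedule begins with $\nu$ short steps and then takes $a_i$ steps of length $\lambda_i$ for each $i\ge1$. It ends with one long step, $D-1-\nu$ short steps, and one long step. It has $D+r+1$ steps.

The visit after the first $\nu+r$ steps occurs at $r\lambda_1+y$, where

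$$y=\nu+D\sum_{i\ge2}a_i(r+1)^{i-2}\in\mathbb N_0^{\Delta-1}.$$

The number $y$ determines $(\nu,a)$. At time $t=r\lambda_1+2\Delta$, this visit has lag $2\Delta-y\in(\Delta,2\Delta]$. The previous visit has lag greater than $\Delta+\lambda_1>\tau$, and the next visit is later than $t$. A corridor that follows the schedule must therefore have $2\Delta-y\in I_t$. With $\alpha=\theta^2$, Lemma 3 gives

$$\mu_q(\theta)\ge\alpha^2\cdot D\alpha^{D-1}\cdot\binom{r+q-1}r\alpha^r . \tag{13}$$

The numbers $\binom{r+q-1}r\alpha^r$, $r\ge0$, sum to $(1-\alpha)^{-q}$. After normalization, they form a distribution with mean $q\alpha/(1-\alpha)$. By Markov's inequality, the indices up to twice the mean carry at least half of the sum. There are at most $2q/(1-\alpha)$ such indices, so some term is at least $(1-\alpha)^{1-q}/(4q)$.

Requiring $r\ge1$ loses at most a factor $\alpha$. The same estimate with $q=2$ gives a $D$ with $D\alpha^{D-1}\ge(1-\alpha)^{-1}/8$. Substitution in (13) proves the lower bound.

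*Upper bound.* Change coordinates so that $P=I$, and put $L=q(N-1)\ge1$. For a vector $b=(b_0,\dots,b_q)$ of nonnegative integers, write $|b|=\sum_ib_i$ and $b\cdot\lambda=\sum_ib_i\lambda_i$. Let $G_b$ be the coefficient of $z^b$ in $(\sum_iz_iF_i)^{|b|}$.

Applying (5) to real and imaginary parts gives $\|\sum_iz_iF_i\|\le\theta$ whenever all $|z_i|=1$. Parseval's identity and the Cauchy–Schwarz inequality then yield

$$\sum_{|b|=L}\|G_b^\top y\|\le\binom{L+q}q^{1/2}\theta^L\|y\|\qquad\text{for all }y .$$

The factor on the right is less than one, because $\binom{qN}q<(3N)^q$. For a Euclidean ball $\mathcal B$ centered at the origin, define

$$\mathcal Y_t=\bigoplus_{|b|=L,\ b\cdot\lambda\ge t}G_b\mathcal B\ \oplus\bigoplus_{|b|<L,\ b\cdot\lambda\ge t}G_b\mathcal W .$$

Comparing support functions shows that $\mathcal Y_1\oplus\mathcal W=\mathcal Y_0\subseteq\mathcal B$ when $\mathcal B$ is large enough. For $t\ge1$, put

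$$R_t\xi=\sum_{(a,i):\ |a|<L,\ a\cdot\lambda<t\le a\cdot\lambda+\lambda_i}G_aF_i\,\xi_{a\cdot\lambda+\lambda_i-t},$$

$$\Omega=\{\xi\in\mathcal B^{\tau+1}:R_t\xi\in\mathcal Y_t\text{ for all }t\ge1\}.$$

The set $\Omega$ is bounded and contains the origin.

Let $\xi\in\Omega$ have the successor $\xi^+$. Then $\xi_0^+=R_1\xi+w\in\mathcal B$. The terms of $R_t\xi^+$ at lag zero sum to $\sum_{|b|\le L,\,b\cdot\lambda=t}G_b\xi_0^+$. Substituting $\xi_0^+=\sum_iF_i\xi_{\lambda_i-1}+w$ in those with $|b|<L$ gives

$$R_t\xi^+=R_{t+1}\xi+\sum_{|b|=L,\ b\cdot\lambda=t}G_b\xi_0^++\sum_{|b|<L,\ b\cdot\lambda=t}G_bw\ \in\ \mathcal Y_t .$$

Thus $\Omega$ is an RPI set.

Every lag in $R_t$ has the form $b\cdot\lambda-t\in\mathbb N_0^\tau$ with $|b|\le L$. Since $\lambda_q=\tau+1$, each choice of $(b_0,\dots,b_{q-1})$ allows at most one $b_q$. The order of $\Omega$ is therefore at most $\binom{L+q}q<(3N)^q$. ∎

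## 5. Examples

### 5.1 A planar system without a sample-wise tube

For $m=1$, the threshold for error systems is already reached in dimension two. Consider

$$e_1^+=\tfrac12(e_1+e_{2,-\tau})+w_1,\qquad e_2^+=\tfrac12(e_1-e_{2,-\tau})+w_2,\qquad\|w\|\le\delta .$$

Up to scaling, its two matrices are those of the Hadamard walk [16]. Since $\|Fx+F_dy\|^2=(x_1^2+y_2^2)/2$, the argument of Lemma 1 shows that it has every rate $\theta>1/\sqrt2$. By Remark 1, $F+F_d$ is Schur and the terminal inequality of [4] is strictly feasible.

If a nonempty bounded set satisfied (1), its coordinate widths would obey

$$\omega_i\ge\tfrac12(\omega_1+\omega_2)+2\delta,\qquad i=1,2 .$$

Adding the two inequalities gives a contradiction. In particular, the compact set $\bigoplus_{i\ge0}(F+F_d)^i\mathcal W$ proposed in [4] does not satisfy (1).

One additional sample is enough here. Inequality (5) holds with $\theta=3/4$, $P=I$ and $S=\operatorname{diag}(1/18,17/18)$. Since $\theta^2+\theta^4=(15/16)^2$, Theorem 1 gives the 2-tube

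$$\|e_k\|^2+\tfrac9{16}\|e_{k-1}\|_S^2\le(28\delta)^2,$$

which does not depend on $\tau$.

### 5.2 Required window lengths

Table 1 evaluates $m_\theta$. For each listed rate and every $\tau\ge m_\theta$, this window length suffices for all systems of that rate. By Theorem 2, every shorter window fails for some plant of that rate.

**Table 1.** Shortest window that is guaranteed to give a tube.

| $\theta$ | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| $m_\theta$ | 1 | 3 | 8 | 23 | 195 |

## 6. Conclusions

We determined how much state augmentation a tube needs, in the worst case, under a delay-independent Lyapunov–Krasovskii certificate. The threshold for windows of $m\le\tau$ samples is $\theta^2+\theta^{2m}=1$, and no choice of lifting or gains raises it. For a fixed error system, arbitrary constraints on the augmented state save at most a constant factor in the worst-case order. With several delays, the required order grows exponentially in their number.

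Some questions remain open. We did not decide the boundary case $\theta^2+\theta^{2m}=1$, the best constant in Theorem 3, or the logarithmic factors in Theorem 4. Apart from the planar example, the lower bounds use systems whose dimension grows as $\theta\to1$, so less memory may suffice in a fixed dimension. Descriptions with auxiliary variables, or with histories longer than $\tau+1$, lie outside Definition 3 and are not excluded by these results.
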